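# An Exact Efficiency Bound for Confidence Sets for a Crossing Point in a Diagnostic Marker Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal cutoff of a diagnostic marker is the crossing point of two densities. We find, with its exact constant, the smallest asymptotic expected length of a confidence set for this point, when coverage is required over all single-crossing pairs and the true densities cross with nonzero slope. One set, obtained by inverting permutation tests, attains the bound at all such pairs whose densities are Hölder of some order above one. It has finite-sample coverage for every pair of distributions. It need not be an interval, but at the 95% level its convex hull is asymptotically less than 20% longer in expectation. Exact attainment is incompatible with a uniform $n^{-1/3}$ rate over Lipschitz densities. Under analogous conditions, the bound and its attainment extend to several markers and to Manski's binary response model, with coverage whenever the optimal rule is linear.

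**Keywords.** Cube root asymptotics, honest confidence set, maximum score, permutation test, power envelope, Youden index.

## 1. Introduction

A continuous marker is turned into a diagnosis by comparing it with a cutoff. Let $F$ and $G$ be its distributions among healthy and diseased patients, with densities $f$ and $g$. The sum of the two error probabilities is smallest at a maximizer of $F-G$, which is the criterion of Youden (1950). If the densities cross once, this maximizer is their crossing point $\theta$. We observe independent samples
$$X_1,\dots,X_m\sim F,\qquad Y_1,\dots,Y_n\sim G,$$
and take limits with $m/n\to\lambda\in(0,\infty)$. Put
$$N=\frac{mn}{m+n},\qquad r=N^{-1/3}.$$
Throughout, $0<\alpha\le 1/2$, $Z$ is standard normal with distribution function $\Phi$, and $z=\Phi^{-1}(1-\alpha)$.

Hsieh and Turnbull (1993) obtained the local minimax rate $n^{-(\gamma-1)/(2\gamma-1)}$ for estimating $\theta$ when $F$ and $G$ are Hölder of order $\gamma\ge2$. The empirical maximizer has this rate for $\gamma=2$, and a crossing point of kernel estimates has it for $\gamma>2$. A rate, however, does not say which cutoffs the data exclude, and an investigator seldom has a numerical bound on the smoothness. We ask how small a confidence set can be without such a bound.

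Suppose that $g-f$ has slope $a>0$ at $\theta$, and let $p=f(\theta)$. For every $\gamma>2$, the smallest expected length is asymptotically
$$2\Big(\frac{3p}{Na^2}\Big)^{1/3}E(Z+z)_+^{2/3}.\tag{1}$$
A single procedure attains (1) without knowing $\gamma$, $a$ or $p$, and it covers the optimal cutoff in finite samples for arbitrary $F$ and $G$. At a pair with monotone likelihood ratio, (1) cannot be improved even if coverage is demanded only for analytic densities with increasing likelihood ratio.

At the 95% level, (1) equals $3.85\,(p/Na^2)^{1/3}$. The interval based on the limit law of the empirical maximizer has the constant $3.17$, by the quantiles in Groeneboom and Wellner (2001). No uniformly valid procedure can therefore be that short.

We treat several markers at the same time. An observation is $(x,v)$, where $x\in\mathbb R$ and $v$ lies in a compact set $\mathcal V\subset\mathbb R^d$ of vectors with first coordinate 1. The rule $t$ declares disease when $x>t'v$, and $t$ ranges over a compact convex set $\Theta\subset\mathbb R^d$. One marker is the case $d=1$, $v\equiv1$.

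Let $\mathcal S(t)$ be the class of all pairs such that, as measures, $F\ge G$ on $\{x\le t'v\}$ and $F\le G$ on $\{x>t'v\}$. A sequence of jointly measurable, possibly randomized, sets $\mathcal C_n\subset\Theta$ is *honest* if
$$\liminf_n\ \inf_{t\in\Theta}\ \inf_{(F,G)\in\mathcal S(t)}P(t\in\mathcal C_n)\ge1-\alpha .\tag{2}$$
Lebesgue measure is written $|\mathcal C_n|$.

The following conditions describe the pairs at which size is evaluated. None is needed for coverage. Fix a probability measure $\nu$ on $\mathcal V$ such that $\int vv'\,d\nu$ is nonsingular and balls of radius $y\le1$ centred in $\mathcal V$ have measure at least a constant times $y^d$. This is automatic if $d=1$. Write $u=x-\theta'v$.

**(B1)** The pair belongs to $\mathcal S(\theta)$, and $\Theta$ contains the ball of radius $1/L$ about $\theta$. There are densities $f,g$ with respect to $dx\,\nu(dv)$, bounded by $L$ on $\{(t'v,v):t\in\Theta,\ v\in\mathcal V\}$, and
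$$|u|/L\le|g-f|\le L|u|\qquad\text{for }|u|\le1/L .$$

**(B2)** There are functions $p,a_+,a_-:\mathcal V\to[1/L,L]$ with modulus of continuity $\omega$ such that, for $|u|\le1/L$,
$$|f-p(v)|\le\omega(|u|),\qquad |g-f-a_{\operatorname{sign}u}(v)\,u|\le|u|\,\omega(|u|).$$

Here $\omega$ is nondecreasing and $\omega(0+)=0$. Let $\mathcal P(L)$ be the class defined by (B1), and $\mathcal P(L,\omega)$ the class defined by both conditions. Each pair considered by Hsieh and Turnbull with $f(\theta)>0$ lies in some $\mathcal P(L,\omega)$. For $\gamma>2$, each of their sufficiently small neighbourhoods lies in one such class with $\omega(y)=Cy^{\min(\gamma-2,1)}$.

The limit theory of the empirical maximizer comes from Chernoff (1964) and Kim and Pollard (1990). Pointwise valid inference in cube root problems is available through subsampling (Delgado, Rodríguez-Poo and Wolf (2001)), likelihood ratios (Banerjee and Wellner (2001)) and a modified bootstrap (Cattaneo, Jansson and Nagasawa (2020)). Takatsu and Kuchibhotla (2025) use sample splitting to obtain honest sets whose diameters adapt in rate. Rosen and Ura (2025) give finite-sample tests in Manski's model. They calibrate by random signs, equal class probabilities being least favourable, and we use that idea as well.

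Our lower bound follows the method of Pratt (1961), which Armstrong and Kolesár (2018) applied to linear functionals in Gaussian regression. Cai, Low and Xia (2013) and Cai, Chen and Zhu (2024) match function-specific benchmarks of this kind within constant factors under shape constraints. Pratt's optimal set is tailored to one distribution specified in advance. Our main point is that here one procedure attains his bound, with constant one, at all the smooth pairs together. We know of no earlier result of this kind for a cube root problem.

The explanation lies in the two descriptions of $\theta$ that Hsieh and Turnbull used for their two estimators. As a maximizer of $F-G$, it can be tested without assumptions. As the zero of a smooth function, it can be estimated with error $o(r)$ from a vanishing fraction of the data. That accuracy cannot be certified, but it tells us which valid test is most powerful. Estimating optimal scores from a small subsample goes back to Hájek (1962). Our pilot estimate is close to that of Merkl and Mohammadi (2007); see also Horowitz (1992).

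Section 2 proves the bound and Section 3 attains it. Section 4 shows what changes at $\gamma=2$, and Section 5 treats Manski's model. We do not determine the optimal constant among connected sets. For $d\ge2$ we claim coverage only under $\mathcal S(t)$.

## 2. The efficiency bound

For a pair in $\mathcal P(L,\omega)$ and $s\in\mathbb R^d$, define $\rho(s)\ge0$ and $\kappa$ by
$$\rho(s)^2=\frac13\int\frac{a_{\operatorname{sign}(s'v)}(v)^2}{p(v)}\,|s'v|^3\,\nu(dv),\qquad \kappa=\int_{\mathbb R^d}\Phi(z-\rho(s))\,ds .$$
Uniformly over the class, $\rho(s)$ lies between two positive multiples of $|s|^{3/2}$. Since $\Phi(z-\rho)=P(\rho\le Z+z)$, homogeneity gives
$$\kappa=|\{s:\rho(s)\le1\}|\;E(Z+z)_+^{2d/3}.$$
For $d=1$ the first factor is $(3p)^{1/3}(a_+^{-2/3}+a_-^{-2/3})$, so $r\kappa$ reduces to (1) when $a_+=a_-$.

Denote the region between two rules by
$$W(t_1,t_2)=\{(x,v):\min(t_1'v,t_2'v)<x\le\max(t_1'v,t_2'v)\}.$$

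**Theorem 1.** *Let $\mathcal C_n$ be honest. For each $s\ne0$, uniformly over $\mathcal P(L,\omega)$,*
$$P(\theta+sr\in\mathcal C_n)\ge\Phi(z-\rho(s))-o(1),\qquad r^{-d}E|\mathcal C_n|\ge\kappa-o(1).$$
*If $d=1$, these inequalities hold at each pair in the class with nondecreasing $g/f$ even when (2) is required only for pairs with real analytic densities and $(g/f)'>0$.*

**Proof.** Take any sequence of pairs in the class and put $t=\theta+sr$, $W=W(\theta,t)$. Passing to a subsequence, assume that $\rho(s)\to\rho\in(0,\infty)$.

We construct a pair $(f^*,g^*)$ in $\mathcal S(t)$. On $W$, replace both densities by $(mf+ng)/(m+n)$. With $\mu=\int_W(g-f)=O(r^2)$, this adds mass $n\mu/(m+n)$ to $f$ and removes mass $m\mu/(m+n)$ from $g$.

If $\mu\ge0$, restore the masses on the region above both boundaries, multiplying $f$ by a constant at most 1 and $g$ by a constant at least 1. If $\mu<0$, do the opposite on the region below both boundaries. By (B2), these regions have $F$- and $G$-probability bounded away from zero, so the constants are $1+O(r^2)$. The new pair is in $\mathcal S(t)$. When $d=1$, the construction preserves a monotone likelihood ratio.

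Let $P$ and $Q$ be the laws of the data under the old and new pairs. The functions $\xi=f^*/f-1$ and $\zeta=g^*/g-1$ have mean zero under $F$ and $G$ respectively, and are uniformly $O(r)$. By (B2),
$$m\int\xi^2dF+n\int\zeta^2dG=(1+o(1))\,N\int_W\frac{(g-f)^2}{p}+O(Nr^4)\to\rho^2 .$$
Put $S=\sum\xi(X_i)+\sum\zeta(Y_j)$. Taylor expansion and Lindeberg's theorem give, under $P$,
$$\Lambda=\log\frac{dQ}{dP}=S-\rho^2/2+o_P(1),\qquad S\Rightarrow N(0,\rho^2).\tag{3}$$
By Le Cam's third lemma, $\Lambda\Rightarrow N(\rho^2/2,\rho^2)$ under $Q$.

Let $k_0=\rho^2/2-z\rho$, $\phi_0=1\{\Lambda\ge k_0\}$ and $\phi=1\{t\in\mathcal C_n\}$. Then $E_Q\phi_0\to1-\alpha$ and $E_P\phi_0\to\Phi(z-\rho)$. The Neyman–Pearson identity is
$$E_P(\phi-\phi_0)=E_P\big[|\phi-\phi_0|\,|e^{\Lambda-k_0}-1|\big]+e^{-k_0}E_Q(\phi-\phi_0).\tag{4}$$
The last term is at least $-o(1)$ by (2), which proves the first inequality. The second follows from
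$$r^{-d}E|\mathcal C_n|=\int P(\theta+sr\in\mathcal C_n)\,ds .\tag{5}$$
Indeed, the negative part of $P(\theta+sr\in\mathcal C_n)-\Phi(z-\rho(s))$ tends to zero for $s\neq0$, and is dominated by an integrable function $\Phi(z-c|s|^{3/2})$.

For the last assertion, fix $m$ and $n$. It suffices to approximate $(f^*,g^*)$ in total variation by pairs of the stated kind that cross at $t$. Multiply $g^*$ by $1-\varepsilon$ on $(-\infty,t]$ and by a compensating constant above 1 on $(t,\infty)$. The likelihood ratio is still monotone and now jumps across 1 at $t$.

Next convolve both densities with $N(0,\sigma^2)$, which makes them analytic. If $\eta$ denotes $g/(f+g)$ before convolution, then afterwards this function is $E[\eta(X)\mid X+\sigma Z=x]$, where $X$ has density proportional to $f+g$. Its derivative is
$$\sigma^{-2}\operatorname{Cov}(\eta(X),X\mid X+\sigma Z=x)>0.$$
The new crossing point tends to $t$ as $\sigma\to0$, so a vanishing translation moves it to $t$. Let $\sigma\to0$ and then $\varepsilon\to0$. ∎

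## 3. The optimal confidence set

Choose $K=K_n\ge4$. Set aside two disjoint pilot samples, each with $\lfloor m/K\rfloor$ healthy and $\lfloor n/K\rfloor$ diseased patients. The remaining $m'$ and $n'$ patients form the main sample. Below, $\hat F$ and $\hat G$ are the empirical measures of the sample in use, taken to be zero if it is empty.

**(a)** From the first pilot sample, let $\hat\theta$ maximize $(\hat F-\hat G)\{x\le t'v\}$ over $t\in\Theta$.

**(b)** From the second, with $h=K^2r$ and $e_1=(1,0,\dots,0)'$, compute
$$D_j=\int vv'\,1\{jh<x-\hat\theta'v\le(j+1)h\}\,d(\hat G-\hat F),\quad j=1,2,$$
$$U=\tfrac32e_1-(D_2-D_1)^{-1}D_1e_1 .$$
Set $U=0$ if the inverse does not exist or $|U|>1$. Let $\tilde\theta$ be the point of $\Theta$ nearest to $\hat\theta+hU$. For $d=1$, this extrapolates a line through two histogram estimates of $g-f$ to its zero.

**(c)** If $d=1$, put $\hat b_\pm=1$. If $d\ge2$, let $\ell=N^{-1/(4d+8)}$ and
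$$I_\pm(v)=\{(x,v^*):|v^*-v|\le\ell,\ 0<\pm(x-\hat\theta'v^*)\le\ell\}.$$
Estimate $b_\pm=a_\pm/p$ from the second pilot sample by
$$\hat b_\pm(v)=\frac{2\,|(\hat G-\hat F)(I_\pm(v))|}{\ell\,\hat F(I_\pm(v))},$$
or by 1 if the denominator vanishes.

**(d)** For $t\in\Theta$, give each patient in the main sample the score
$$w_t(x,v)=\hat b_\pm(v)\,(x-\tilde\theta'v)\,1_{W(\tilde\theta,t)}(x,v),$$
where $\pm$ is the sign of $x-\tilde\theta'v$. Let $T_t=\int w_t\,d(\hat G-\hat F)$ be the difference of mean scores. Let $\pi_t$ be the proportion of the $\binom{m'+n'}{n'}$ relabellings for which this difference is at least $T_t$. Define
$$\hat{\mathcal C}=\{t\in\Theta:\pi_t>\alpha\}.$$

**Theorem 2.** *(i) For all sample sizes and $t\in\Theta$, we have $P(t\in\hat{\mathcal C})\ge1-\alpha$ whenever $(F,G)\in\mathcal S(t)$. If $d=1$, this holds for arbitrary $F$ and $G$ and every maximizer $t$ of $F-G$ over $\Theta$.*

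*(ii) Suppose that*
$$K\to\infty,\qquad K\le\log N\ \text{ eventually},\qquad K^2\omega(4K^2r)\to0.\tag{6}$$
*Then for each $s\ne0$, uniformly over $\mathcal P(L,\omega)$,*
$$P(\theta+sr\in\hat{\mathcal C})=\Phi(z-\rho(s))+o(1),\qquad r^{-d}E|\hat{\mathcal C}|=\kappa+o(1).$$

Every modulus $\omega$ admits a sequence satisfying (6). The single choice $K=\max(4,\log N)$ works for all Hölder moduli, and hence for all $\gamma>2$. By Theorem 1, the set asymptotically minimizes the probability of covering each false local value, in every direction at once.

**Proof of (i).** Condition on the pilot samples. We claim that, for all $y\ge0$,
$$G(w_t>y)\le F(w_t>y),\qquad G(w_t<-y)\ge F(w_t<-y).\tag{7}$$
Under $\mathcal S(t)$, this holds because $w_t>0$ implies $x\le t'v$, and $w_t<0$ implies $x>t'v$. For $d=1$, the two sets in (7) are empty or have the forms $(x_0,t]$ and $(t,x_0)$ with $x_0\in\Theta$. So (7) also holds when $t$ merely maximizes $F-G$.

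By (7), $w_t(Y)$ is stochastically smaller than $w_t(X)$. We now use the monotonicity of the permutation test (see Lehmann and Romano (2005), Section 5.9). A relabelling exchanges some healthy scores with equally many diseased scores. It is counted in $\pi_t$ exactly when the former have at least as large a sum as the latter. Raising a diseased score therefore cannot increase $\pi_t$.

By quantile coupling, raise the diseased scores so that all $m'+n'$ scores are independent with the law of $w_t(X)$. The resulting value $\pi_t^*$ is at most $\pi_t$, and $P(\pi_t^*\le\alpha)\le\alpha$ by exchangeability.

**Proof of (ii).** Let $n$ be large. The positive constants $c,C$ may depend on $\alpha,\lambda,\nu,\Theta,L$ and a moment order $q\ge2$, but not on $\omega$. Write $\|\cdot\|_q$ for the $L^q$ norm.

We use two preliminary facts. First, since $\mathcal V$ is bounded and $\int vv'd\nu$ is nonsingular, there is $c_0>0$ with $c_0\operatorname{diam}\Theta\le1/L$ and
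$$\nu\{v:|(t-\theta)'v|\ge c_0|t-\theta|\}\ge c_0\quad\text{for all }t.\tag{8}$$

Second, let $A$ range over a Vapnik–Chervonenkis (VC) class of subsets of a set $A_0$ whose $F$- and $G$-probabilities are at most $C\delta$. For a fixed function $\psi$ and sample sizes comparable to $k\ge1/\delta$,
$$\Big\|\sup_A\Big|\int_A\psi\,d(\hat G-\hat F-G+F)\Big|\Big\|_q\le C\sup_{A_0}|\psi|\,\sqrt{\delta/k}.\tag{9}$$
Indeed, Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds each sample's contribution by $Ck^{-1/2}$ times the $L^q$ norm of the empirical root mean square of the envelope. Binomial moments then give (9). The classes $W(t_1,t_2)$ and $I_\pm(v)$ are VC classes.

*Step 1: the pilot location.* By (B1) and (8), the population criterion at $t$ falls short of its maximum by
$$\int_{W(\theta,t)}|g-f|\ge c|t-\theta|^2.$$
Apply (9) with $k=N/K$ and $\psi=1\{u>0\}-1\{u\le0\}$. For $\delta\ge K^{1/3}r$, Markov's inequality gives
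$$P(\delta/2<|\hat\theta-\theta|\le\delta)\le C\big(K/(N\delta^3)\big)^{q/2}.$$
Summing over dyadic $\delta$ yields, for every $q$,
$$\|\hat\theta-\theta\|_q\le CK^{1/3}r.\tag{10}$$

Put $\epsilon=(\hat\theta-\theta)/h$, and let $E_0$ be the event $|\epsilon|\le1/(2\max_{\mathcal V}|v|)$. On $E_0$ we have $|\epsilon|\le1/2$, and both windows in (b) lie in $0<u\le4h$. Given the first pilot sample, (B2) gives
$$h^{-2}ED_j=\int vv'a_+(v)\,(j+\tfrac12+\epsilon'v)\,d\nu+O(\omega(4h)).$$
By (9), the random error of $h^{-2}D_j$ has $L^q$ norm at most $Ch^{-2}\sqrt{hK/N}=CK^{-5/2}$.

Let $V=\int vv'a_+\,d\nu$, whose eigenvalues are bounded away from zero. Since $v'e_1=1$,
$$h^{-2}(D_2-D_1)=V+\eta_1,\qquad h^{-2}D_1e_1=V(\tfrac32e_1+\epsilon)+\eta_2,$$
where $\eta=|\eta_1|+|\eta_2|$ has conditional $L^q$ norm at most $C(\omega(4h)+K^{-5/2})$.

If $\eta$ is below a small constant, $U$ is not reset to zero and $|U+\epsilon|\le C\eta$. Otherwise $|\tilde\theta-\theta|\le2h$. In both cases $|\tilde\theta-\theta|\le Ch\eta$ on $E_0$. Off $E_0$,
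$$|\tilde\theta-\theta|\le|\hat\theta-\theta|+h\le C|\hat\theta-\theta|^2/h,$$
and by (10) the right side has $L^q$ norm at most $CK^{-4/3}r$. Thus $\Delta=(\tilde\theta-\theta)/r$ satisfies
$$\|\Delta\|_q\le C\{K^{-1/2}+K^2\omega(4K^2r)\}\to0.\tag{11}$$

*Step 2: the pilot slopes, for $d\ge2$.* By (10), $|\hat\theta-\theta|\le\ell^2$ outside an event of probability smaller than any power of $1/N$. Let $\nu_v\ge c\ell^d$ be the measure of the ball of radius $\ell$ about $v$. When $|\hat\theta-\theta|\le\ell^2$, condition (B2) gives, uniformly in $v$,
$$F(I_\pm(v))=\ell\nu_v(p(v)+o(1)),\qquad |(G-F)(I_\pm(v))|=\tfrac12\ell^2\nu_v(a_\pm(v)+o(1)).$$
Both quantities are at least $c\ell^{d+2}=cN^{-1/4}$.

By (9) with $\delta=1$, all their empirical errors are at most $N^{-1/3}$, outside another event of probability smaller than any power of $1/N$. Off the two exceptional events,
$$\sup_v|\hat b_\pm(v)-b_\pm(v)|=o(1).\tag{12}$$

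*Step 3: distant values are excluded.* Condition on pilot samples for which $c\le\hat b_\pm\le C$. Let $\delta\ge C_1r(1+|\Delta|)$, with $C_1$ a large constant, and consider the shell $\delta/2<|t-\theta|\le\delta$.

The product $w_t(g-f)$ can be negative only on $W(\theta,\tilde\theta)$. By (B1), the integral of its absolute value there is at most $C|\tilde\theta-\theta|^3$. Now take $v$ in the set (8), and $u$ with the sign of $(t-\theta)'v$ and
$$c_0|t-\theta|/2<|u|<c_0|t-\theta|.$$
At such points the product is at least $c\delta^2$. Hence $ET_t\ge c\delta^3$ throughout the shell, provided $C_1$ is large enough.

The permutation distribution has mean zero and variance
$$\hat\sigma_t^2=(1/m'+1/n')\times(\text{sample variance of the pooled scores}).$$
By Chebyshev's inequality, $t\in\hat{\mathcal C}$ implies $T_t\le\hat\sigma_t/\sqrt\alpha$.

On the shell, the scores are bounded by $C\delta$ and vanish outside a common set of probability at most $C\delta$. By (9) and binomial moments, both $\sup|T_t-ET_t|$ and $\sup\hat\sigma_t$ have $L^q$ norm at most $C\sqrt{\delta^3/N}$. The shell therefore meets $\hat{\mathcal C}$ with conditional probability at most $C(\delta/r)^{-3q/2}$.

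Let $H=\sup_{t\in\hat{\mathcal C}}|t-\theta|/r$. Summing over dyadic shells gives
$$E(H^q\mid\text{pilots})\le C(1+|\Delta|^q).\tag{13}$$
On the exceptional events of Step 2 we use $H\le C/r$. With (11), this shows that every moment of $H$ is uniformly bounded.

*Step 4: local power.* Fix $s\ne0$ and put $t=\theta+sr$. Take any sequence of pairs along which $\rho(s)\to\rho$. By (11) and (12), it suffices to argue conditionally on pilot values with $\Delta\to0$ and $\sup|\hat b_\pm-b_\pm|\to0$. When $d=1$, only one sign occurs in $w_t$, so we may replace $\hat b_\pm$ by $b_\pm$ without changing the test.

Substituting $u=ry$ and using (B2), we obtain
$$\int w_t(g-f),\quad\int w_t^2f,\quad\int w_t^2g\ =\ r^3(\rho^2+o(1)).$$
Also $|w_t|=O(r)$ and $\int|w_t|(f+g)=O(r^2)$. Since $K\to\infty$, we have $1/m'+1/n'\sim r^3$. The summands of $T_t/r^3$ are $O(r)$, so Lindeberg's theorem gives
$$T_t/r^3\Rightarrow N(\rho^2,\rho^2).$$

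The mean of the squared scores has relative variance $O(1/(Nr))\to0$, and the squared mean score is $O_P(r^4)$. Hence $\hat\sigma_t/r^3\to\rho$ in probability. Moreover the pooled scores $w_i$ satisfy
$$\max_i(w_i-\bar w)^2\Big/\sum_i(w_i-\bar w)^2=O_P(r^2).$$
When this ratio tends to zero and $m'/n'$ stays bounded away from zero and infinity, the standardized permutation distribution converges to $N(0,1)$ (Hájek (1960)). Therefore
$$P(t\in\hat{\mathcal C})\to P(\rho^2+\rho Z\le z\rho)=\Phi(z-\rho).$$

Finally, Step 3 gives $P(\theta+sr\in\hat{\mathcal C})\le P(H\ge|s|)\le C(1+|s|)^{-d-1}$. The assertion about volume follows from (5) by dominated convergence. ∎

The set $\hat{\mathcal C}$ may have gaps. Its convex hull inherits the coverage in Theorem 2(i), and the cost of filling the gaps has an explicit bound.

**Theorem 3.** *Let $d=1$, assume (6), and let $\hat I$ be the convex hull of $\hat{\mathcal C}$. At every pair in $\mathcal P(L,\omega)$,*
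$$\limsup_n r^{-1}E|\hat I|\le(3p)^{1/3}\big(a_+^{-2/3}+a_-^{-2/3}\big)\,\frac{\Gamma(2/3)}{\int_0^\infty y^{-1/3}e^{-zy-y^2/2}\,dy}.$$

For $\alpha=0.05$ the last factor is $1.590$, whereas $E(Z+z)_+^{2/3}=1.335$. Their ratio is $1.19$.

**Proof.** Fix $0<y<M$, condition on the pilots as in Step 4, and consider $s\in[y,M]$. The scores for different $s$ are restrictions of one function to nested intervals. They form a VC class, and the covariances of $T_{\theta+sr}/r^3$ converge uniformly to $\rho(s_1)^2\wedge\rho(s_2)^2$. The summands are uniformly $O(r)$. The functional Lindeberg theorem (van der Vaart and Wellner (1996), Theorem 2.11.22) gives, in the uniform norm,
$$T_{\theta+sr}/r^3\Rightarrow\rho(s)^2+B(\rho(s)^2),$$
where $B$ is Brownian motion.

The sum of squared scores is monotone in $s$. Thus the convergence of $\hat\sigma_t/r^3$ and Hájek's condition both hold uniformly on $[y,M]$. The permutation critical values divided by $r^3$ therefore converge uniformly in probability to $z\rho(s)$.

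Put $\tau^*=\sup\{\tau:\tau+B(\tau)\le z\sqrt\tau\}$. Apply the portmanteau theorem and let $M\to\infty$, using (13). This gives
$$\limsup_nP(\sup\hat{\mathcal C}>\theta+yr)\le P\big(\tau^*\ge a_+^2y^3/(3p)\big).$$
We may integrate over $y>0$, again by (13). The part of $\hat I$ to the right of $\theta$ contributes at most $(3p/a_+^2)^{1/3}E(\tau^*)^{1/3}$. The left side is treated in the same way.

By time inversion, $1/\tau^*$ has the law of the finite stopping time
$$\varsigma=\inf\{t:1+B(t)\le z\sqrt t\}.$$
For $y>0$, the martingale $\exp\{-y(1+B(t))-y^2t/2\}$ is bounded by 1 up to $\varsigma$, because $z\ge0$. Hence
$$e^{-y}=E\exp\{-yz\sqrt\varsigma-y^2\varsigma/2\}.$$
Multiplying by $y^{-1/3}$ and integrating gives
$$\Gamma(2/3)=E\varsigma^{-1/3}\int_0^\infty y^{-1/3}e^{-zy-y^2/2}dy,$$
which identifies $E(\tau^*)^{1/3}$. ∎

## 4. The Lipschitz case

Hsieh and Turnbull used different estimators for $\gamma=2$ and $\gamma>2$. For efficient confidence sets, a separation between the two cases is unavoidable. One can come arbitrarily close to $\kappa$ while keeping the rate $n^{-1/3}$ uniformly over Lipschitz neighbourhoods, but one cannot reach it.

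**Theorem 4.** *Let $d=1$.*

*(i) For every $L$ and $\varepsilon>0$, there is a constant $K$ for which*
$$\limsup_n\ \sup_{\mathcal P(L)}r^{-1}E|\hat{\mathcal C}|<\infty$$
*and $\limsup_n r^{-1}E|\hat{\mathcal C}|\le(1+\varepsilon)\kappa$ at every pair in $\bigcup_\omega\mathcal P(L,\omega)$.*

*(ii) Let $(F,G)\in\mathcal P(L,\omega)$ have continuously differentiable densities near $\theta$. Suppose that $\mathcal C_n$ is honest and $r^{-1}E|\mathcal C_n|\to\kappa$ at this pair. There is an $L'$ such that, for every $\eta>0$,*
$$\sup r^{-1}E_{(F,\bar G)}|\mathcal C_n|\to\infty,$$
*where the supremum is over $(F,\bar G)\in\mathcal P(L')$ such that $\bar g-g$ has supremum norm and Lipschitz constant at most $\eta$.*

**Proof.** (i) For $d=1$, the bounds (10) and (13) use only (B1). Since $|\tilde\theta-\hat\theta|\le K^2r$, they give the first assertion for every fixed $K$.

Suppose the second assertion fails for every integer $K\ge4$, at a pair with modulus $\omega_K$. Choose increasing sample sizes $n_K$ at which the bound fails, so large that $K\le\log N$ and $K^2\omega_K(4K^2r)\le1/K$. For $d=1$, the proof of Theorem 2(ii) uses $\omega$ only through (6), and its constants do not depend on $\omega$. It therefore applies along this sequence, which is a contradiction.

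(ii) By (5) and the proof of Theorem 1,
$$P(\theta+sr\in\mathcal C_n)\to\Phi(z-\rho(s))\quad\text{in }L^1(ds).$$
Every subsequence has a further subsequence along which this holds for almost every $s$. For such $s\neq0$, the first term on the right of (4) tends to zero. Since $\Lambda$ has a continuous limit law,
$$P(\phi\ne\phi_0)\to0.\tag{14}$$

Let $a=(g-f)'(\theta)$. Choose an interval $J\subset\Theta$ about $\theta$ on which $g$ is bounded away from zero and $a/2\le(g-f)'\le2a$. Fix $M>0$. Subtract from $g$ a triangular function centred at $\theta+Mr$, with height $(g-f)(\theta+Mr)$ and slopes $\pm\min(\eta/2,a/4)$. Restore the lost mass, which is $O(r^2)$, with a multiple of a fixed nonnegative Lipschitz function supported in $J$ strictly to the right of $\theta$. Call the result $\bar g$.

For large $n$, the function $\bar g-f$ vanishes at $\theta+Mr$ and has derivative in $[a/5,3a]$ almost everywhere on $J$. Nothing changes outside $J$. The new pair is thus among those in the supremum, with $L'$ independent of $M$ and $\eta$. Since $n\int(\bar g-g)^2/g=O(1)$, its data law $\bar P$ is contiguous to $P$. Hence (14) and the expansion of $\Lambda$ in (3) hold under $\bar P$.

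Let $0<s<M$. On $W=(\theta,\theta+sr]$,
$$\zeta=-\frac m{m+n}\,\frac{g-f}{g}\le0,\qquad \bar g-g\le-(g-f).$$
Off $W$, $\zeta=O(r^2)$. Therefore
$$E_{\bar P}S=n\int\zeta(\bar g-g)\ge N\int_W\frac{(g-f)^2}{g}-O(Nr^4)=\rho(s)^2+o(1).$$
Under $\bar P$, the centred sum $S-E_{\bar P}S$ is still asymptotically $N(0,\rho(s)^2)$. It follows that $\liminf\bar P(\phi_0=1)\ge1-\alpha$.

By (14), the same bound holds for $\bar P(\theta+sr\in\mathcal C_n)$ for almost every $s\in(0,M)$. Fatou's lemma gives $\liminf r^{-1}E_{\bar P}|\mathcal C_n|\ge(1-\alpha)M$, and $M$ is arbitrary. ∎

## 5. The prospective design

Now let $n$ patients be drawn independently from one population, with status $\chi_i=1$ if diseased and $\chi_i=-1$ if healthy. Redefine $F$ and $G$ as the subprobability measures
$$F(A)=P((x,v)\in A,\ \chi=-1),\qquad G(A)=P((x,v)\in A,\ \chi=1).$$
Then $\mathcal S(t)$ says that the probability of disease is at most $1/2$ when $x\le t'v$ and at least $1/2$ otherwise. This is the binary response model of Manski (1985), with the coefficient of $x$ normalized to one.

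Keep (B1) and (B2), and put $N=n/2$. Use pilot samples of size $\lfloor n/K\rfloor$ and empirical subprobability measures. In (d), replace relabellings by all assignments of signs to the $\chi_i$ in the main sample, whose size is now $n'$.

**Theorem 5.** *With these conventions, Theorems 1 and 2 hold for the prospective design.*

**Proof.** The design enters the earlier proofs in three places.

In the lower bound, replace $f$ and $g$ on $W$ by $(f+g)/2$. No renormalization is needed. The score sum has variance
$$\frac n4\int_W(g-f)^2\Big(\frac1f+\frac1g\Big)=\rho(s)^2+o(1),$$
and its summands are $O(r)$. Thus (3) and the subsequent argument apply.

For coverage, put $R_i=\chi_iw_t(x_i,v_i)$. By (7), $R_i$ is stochastically smaller than $-R_i$. It is therefore stochastically smaller than the symmetric law obtained by mixing those of $R_i$ and $-R_i$ equally. Now $\pi_t$ is the proportion of subsets of the main sample over which the $R_i$ have a nonpositive sum, so it is nonincreasing in each $R_i$. Couple the $R_i$ upward to independent symmetric variables, for which the sign-change test has level at most $\alpha$.

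For efficiency, $\hat G-\hat F$ is the average of the signed point masses $\chi_i\delta_{(x_i,v_i)}$. Hence (9) and Steps 1 and 2 are unchanged. The sign-change distribution has mean zero and variance $\hat\sigma_t^2=(n')^{-2}\sum w_t(x_i,v_i)^2$, which satisfies the bound used in Step 3. In Step 4, the mean of $T_t$ is as before, and
$$\operatorname{Var}T_t\sim\frac1{n'}\int w_t^2(f+g)\sim r^6\rho^2.$$
Likewise $\hat\sigma_t/r^3\to\rho$ in probability. Finally $\max w_i^2/\sum w_i^2=O_P(r^2)$, so Lindeberg's theorem for random signs takes the place of Hájek's theorem. ∎
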